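# A TELESCOPING PROOF FOR COMPETITIVE PIECEWISE LINEAR CLASSIFICATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short, self-contained proof of the theorem of Ozkan, Donmez, Pelvan, Akman and Kozat on online piecewise linear classification. For labels and node classifiers with values $\pm1$, a weighted average along one path of a depth-$K$ context tree competes, in sequential squared loss, with every pruning of the tree. The proof follows a single product, which never exceeds one and whose change in each round telescopes. It needs no sum over prunings, no induction over subtrees and no regret bound for experts. On every data stream the excess loss is at most $4\Gamma_K$, where $\Gamma_K$ is the description length of the pruning; the original bound is $2h\ln 2\cdot\Gamma_K$ with $h>4$. The weights take $O(K)$ arithmetic operations per sample.

**Index Terms:** Online; Competitive; Classification; Context tree; Pruning; Squared loss

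## 1. INTRODUCTION

A nonlinear boundary between two classes can be approximated by cutting the input domain into regions and fitting a linear classifier in each. A good partition is rarely known beforehand. Ozkan et al. [1] therefore place a Linear Discriminant Analysis (LDA) classifier at every node of a context tree and average the classifiers whose regions contain the current point. Their theorem says that the squared loss of this average exceeds that of any partition in the tree by at most a constant. Here we reprove it, keeping the dependence of that constant on the partition and the cost linear in the depth. The argument consists of one telescoping identity and one scalar inequality.

The proof in [1] uses Context Tree Weighting (CTW) [2], as do the related results in [3, 4, 5]: it forms a mixture of all prunings and shows that a recursion computes this mixture. The simplest earlier argument we know that gives both this type of bound and the linear cost is due to Takimoto, Maruoka and Vovk [6]. It runs a two-expert algorithm at each node and inducts over the tree. The sleeping experts method [7, 8] is also short, but its standard bound carries a depth factor. Section 5 compares these proofs with ours.

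Our ingredients have known origins. The weight update, and the product form that it preserves, are those of the Bayes code of Matsushima and Hirasawa [9]; see also [10, Proposition 1]. We apply them with a fixed label noise rate, which amounts to halving a weight at each mistake as in Weighted Majority [11, 12]. Measuring progress by the weight of the comparator is standard [7, 13], as is transferring bounds from logarithmic loss to other losses [14]. Our contribution is the short proof obtained by combining these ideas with a cubic inequality. It invokes none of the cited results.

Section 2 states the problem and Section 3 recalls the baseline classifier. The theorem and its whole proof are in Section 4.

## 2. PROBLEM DEFINITION

Let $D_1^t=((x_1,y_1),\dots,(x_t,y_t))$ be an arbitrary stream with $x_\tau\in[-M,M]^d$ and $y_\tau\in\{-1,+1\}$. At time $\tau$, an algorithm $\mathcal F$ produces a real prediction $\hat y_\tau$ from $D_1^{\tau-1}$ and $x_\tau$, and then sees $y_\tau$. Its sequential loss is

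$$l(\mathcal F;D_1^t)=\sum_{\tau=1}^t(y_\tau-\hat y_\tau)^2 .$$

An algorithm $\mathcal A$ is competitive with a class $C$ if

$$\frac{l(\mathcal A;D_1^t)}{t}\le\frac{l(\mathcal F;D_1^t)}{t}+\frac{O(1)}{t}\qquad\text{for all }\mathcal F\in C, \tag{1}$$

with a constant that depends on neither $t$ nor the stream. As in [1], the loss of $\mathcal A$ is that of its soft output, before any sign is taken.

## 3. PIECEWISE LDA

The classifier of a region $R$ is trained on the past samples that fell in $R$. If both labels have occurred there, it predicts $\operatorname{sign}(w^Tx+b)$, where $(w,b)$ are the LDA parameters and $\operatorname{sign}(0)=1$. Otherwise it predicts the one label that has occurred, or $+1$ if there are no samples yet. Given a partition, Piecewise LDA answers with the classifier of the region containing $x_t$.

We use only two properties of this rule. Its outputs are $\pm1$, and the output of a region does not depend on which partition the region belongs to.

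## 4. ONLINE PIECEWISE LDA VIA A TELESCOPING PRODUCT

A context tree of depth $K$ is a complete binary tree of regions. The root is $[-M,M]^d$, and the two children of a node partition its region. A *pruning* $\mathcal P$ is a set of nodes that meets each root-to-leaf path exactly once, so its regions partition the domain. Let $I(\mathcal P)$ be the set of strict ancestors of nodes of $\mathcal P$. The description length of $\mathcal P$, as used in [1, 2], is

$$\Gamma_K(\mathcal P)=|I(\mathcal P)|+\bigl|\{\nu\in\mathcal P:\operatorname{depth}(\nu)<K\}\bigr| .$$

The competition class $C_l$ consists of the algorithms $\mathcal F_{\mathcal P}$ that run Piecewise LDA on a pruning $\mathcal P$.

In a given round, let $\nu_1,\dots,\nu_{K+1}$ be the nodes whose regions contain the new point, starting from the root. Let $f_1,\dots,f_{K+1}\in\{-1,+1\}$ be their predictions. Then $\mathcal F_{\mathcal P}$ predicts $f_j$, where $\nu_j$ is the unique node of this path in $\mathcal P$. The algorithm $\mathcal A$ predicts $\sum_i\mu_if_i$, with weights chosen before the label is seen.

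**Theorem.** *There are weights $\mu_i\ge0$ with $\sum_i\mu_i=1$ such that, for every stream with labels $\pm1$, every $t\ge1$ and every pruning $\mathcal P$,*

$$\frac{l(\mathcal A;D_1^t)}{t}\le\frac{l(\mathcal F_{\mathcal P};D_1^t)}{t}+\frac{4\,\Gamma_K(\mathcal P)}{t}. \tag{2}$$

*Apart from running the $K+1$ node classifiers, $\mathcal A$ uses $O(K)$ arithmetic operations per sample.*

**Proof.** *The weights.* Each node $\nu$ stores a number $\lambda_\nu$, initially $1/2$ at depths less than $K$ and $1$ at depth $K$. Write $\lambda_i$ for $\lambda_{\nu_i}$. In each round, compute

$$g_{K+1}=f_{K+1},\qquad g_i=\lambda_if_i+(1-\lambda_i)g_{i+1}\quad(i=K,\dots,1),$$

and predict $g_1$. Thus $\mu_i=\lambda_i\prod_{k<i}(1-\lambda_k)$. When the label $y$ arrives, put $s(u)=3+yu$ and replace each $\lambda_i$ by $\lambda_i'=\lambda_i\,s(f_i)/s(g_i)$. This leaves $\lambda_{K+1}=1$ unchanged, and the round takes $O(K)$ operations.

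Since $s$ is affine, $s(g_i)=\lambda_is(f_i)+(1-\lambda_i)s(g_{i+1})$ for $i\le K$, and hence

$$\lambda_i'=\lambda_i\,\frac{s(f_i)}{s(g_i)},\qquad 1-\lambda_i'=(1-\lambda_i)\,\frac{s(g_{i+1})}{s(g_i)}. \tag{3}$$

As $s$ is positive on $[-1,1]$, every $\lambda_\nu$ stays in $[0,1]$. So the $\mu_i$ are convex weights and every $g_i$ lies in $[-1,1]$.

*The product.* Fix $\mathcal P$ and let

$$W=\prod_{\nu\in I(\mathcal P)}(1-\lambda_\nu)\prod_{\nu\in\mathcal P}\lambda_\nu .$$

Initially $W=2^{-\Gamma_K(\mathcal P)}$, and at all times $W\le1$. In a round whose path meets $\mathcal P$ at $\nu_j$, the only factors of $W$ on the path are $1-\lambda_1,\dots,1-\lambda_{j-1}$ and $\lambda_j$. By (3), the round multiplies $W$ by

$$\frac{s(g_2)}{s(g_1)}\cdot\frac{s(g_3)}{s(g_2)}\cdots\frac{s(g_j)}{s(g_{j-1})}\cdot\frac{s(f_j)}{s(g_j)}=\frac{s(f_j)}{s(g_1)}. \tag{4}$$

*The loss.* For $u\in[-1,1]$, put $z=|y-u|/2\in[0,1]$, so that $s(u)=4-2z$. Since $2^a\le1+a$ for $a\in[0,1]$,

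$$s(u)\,2^{(y-u)^2/4}\le(4-2z)(1+z^2)=4-2z(1-z)^2\le4, \tag{5}$$

with equality throughout when $u=\pm1$. Applying (5) to $g_1$ and its equality case to $f_j$ shows that the factor (4) is at least $2^{[(y-g_1)^2-(y-f_j)^2]/4}$. After $t$ rounds, therefore,

$$1\ge W\ge2^{-\Gamma_K(\mathcal P)}\;2^{[\,l(\mathcal A;D_1^t)-l(\mathcal F_{\mathcal P};D_1^t)\,]/4},$$

which is (2). $\blacksquare$

The class $C_l$ is finite, so (2) gives (1). The proof in [1] ends with the term $2h\ln2\cdot\Gamma_K(\mathcal P)/t$ for a parameter $h>4$. Since $4<8\ln2$, the bound (2) implies that one for every such $h$.

Two further remarks are not needed for the theorem. Both rest on the fact that (3) and (4) hold for any affine $s$ that is positive on $[-1,1]$. Fix $h\ge4$ and $y\in[-1,1]$, and let $\varphi(u)=\exp(-(y-u)^2/(2h))$. This function is concave on $[-1,1]$, because $\varphi''(u)=\varphi(u)\,((y-u)^2-h)/h^2$. If $s(f_j)/s(g_1)\ge\varphi(f_j)/\varphi(g_1)$ in every round, then the last step of the proof bounds the excess loss by $2h\ln2\cdot\Gamma_K(\mathcal P)$.

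**Remark 1 (the original weights).** Take for $s$ the chord of $\varphi$ through $u=\pm1$. Then $s(f_j)=\varphi(f_j)$ and $s(g_1)\le\varphi(g_1)$, so this bound holds. The resulting weights are the CTW weights of [1]. Indeed, by (4), after $t$ rounds $W$ equals $2^{-\Gamma_K(\mathcal P)}\exp(-l(\mathcal F_{\mathcal P};D_1^t)/(2h))$ times a factor independent of $\mathcal P$. Also, $W$ is the probability of obtaining $\mathcal P$ by growing a tree from the root and stopping at each $\nu$ independently with probability $\lambda_\nu$, while $\mu_i$ is the probability that $\nu_i\in\mathcal P$. So $\mu_i$ is the share of the CTW mixture held by the prunings that contain $\nu_i$.

**Remark 2 (real values).** Suppose that labels and node predictions are arbitrary numbers in $[-1,1]$. Take for $s$ the tangent to $\varphi$ at $g_1$. Then $s\ge\varphi>0$ on $[-1,1]$ and $s(g_1)=\varphi(g_1)$, so the bound $2h\ln2\cdot\Gamma_K(\mathcal P)$ holds in this setting too.

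## 5. COMPARISON WITH EARLIER PROOFS

*Mixtures of all prunings* [1, 3, 4, 5]. These proofs normalize a prior on prunings, identify a recursively defined quantity with the sum over all prunings, extract path weights from that sum, and apply an exponential weights analysis. In Section 4 the weights are explicit from the start and only the comparator $\mathcal P$ appears. Normalization is replaced by the fact that a product of numbers in $[0,1]$ is at most one.

*Two experts at each node* [6]. This is the closest earlier proof. Written out in full for squared loss, it has three layers:

1. The loss is shown to be mixable or exp-concave.
2. A two-expert regret bound is derived by estimating a sum of weights from above and below.
3. That bound is applied to the substream of each node, and the results are combined by induction over subtrees.

In our proof, the one-line estimate (5) replaces the first layer and the identity (4) replaces the other two. The intermediate predictions $g_2,\dots,g_{K+1}$ cancel exactly, so their losses are never defined or bounded. The gain is in the proof only: Vovk's aggregation rule, used at each node, gives a constant smaller than 4.

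*Sleeping experts* [7, 8]. With equal initial weights on the $N=2^{K+1}-1$ nodes, the standard analysis bounds the excess loss by a multiple of $|\mathcal P|\log(N/|\mathcal P|)$. This suffices for (1) but does not give the bound in terms of $\Gamma_K$. For the pruning consisting of the root alone it is of order $K$, whereas $\Gamma_K\le1$.

## 6. CONCLUSIONS

For labels and node predictions in $\{-1,+1\}$, a weighted average along the active path has squared loss within $4\Gamma_K(\mathcal P)$ of Piecewise LDA on every pruning $\mathcal P$, and its weights cost $O(K)$ operations per sample. This contains the theorem of [1] with its explicit constant. The reason is that the excess loss is at most four times the increase in $\log_2W$, and $\log_2W$ starts at $-\Gamma_K(\mathcal P)$ and is never positive.
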